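# Size versus Lagrangian strength of non-anticipativity constraint sets for cross product scenario spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In multistage stochastic programs with endogenous observation of uncertainty, most non-anticipativity constraints (NACs) are redundant for integer solutions. We ask how many are needed to retain the strength of Lagrangian decomposition by scenario. We measure strength by a *loss factor* $\kappa$: the least factor by which the big-M coefficients must be enlarged for the NACs of all scenario pairs to hold in the relaxation, for every horizon. Let the $N$ scenarios be the cross product of $\mu$ sources, each with between two and $K$ realizations, where $K$ is fixed. Every minimum cardinality set of big-M NACs has $\kappa\ge(2^\mu-1)/\mu$, and reaching $\kappa\le\sqrt\mu$ takes $N^{2-o(1)}$ big-M NACs. We then write NACs as equations between products of variables, and determine the trade-off for this class. The best set of $\mu^BN$ such constraints has $\ln\kappa=\Theta(\sqrt{(\log\mu)/B})$ for $5\le B\le c\log_K\mu$, where $c>0$ is an absolute constant. The upper bound holds for all $B\ge5$ and uses only the scenario pairs of a minimum cardinality set. In particular, $N^{1+o(1)}$ constraints give $\kappa=1+o(1)$.

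**Keywords** Stochastic programming · Endogenous uncertainty · Non-anticipativity · Lagrangian decomposition

## 1 Introduction

When decisions determine the time at which uncertain parameters are observed, non-anticipativity cannot be built into a fixed scenario tree. The standard remedy is a conditional constraint for each pair of scenarios, switched off by binary variables once the pair has been told apart. The number of these constraints is quadratic in the number of scenarios.

Much effort has gone into removing them. Goel and Grossmann [8], Colvin and Maravelias [6], and Gupta and Grossmann [10] found large redundant families for structured scenario sets. Boland, Dumitrescu, Froyland and Kalinowski [2] treated arbitrary scenario sets. They identified the sufficient sets of pairs, called *generators*, and showed that a greedy algorithm finds one of minimum cardinality. Related reductions appear in [1,4,12]. For a cross product of $\mu$ sources with $N$ scenarios, fewer than $\mu N$ pairs remain.

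These reductions preserve the integer solutions, but algorithms also depend on bounds. A common source of bounds is Lagrangian relaxation of the NACs, which splits the problem by scenario [3,8] or by scenario group [11]. A constraint that is redundant for integer solutions may be essential to such a bound. We therefore ask how much strength a minimum generator gives up, and how many constraints are needed to recover it. We know of no quantitative answer in the literature.

For big-M constraints the answer is discouraging. A minimum generator implies the omitted constraints only with exponentially large coefficients, and nearly quadratically many pairs must be restored to make the coefficients small (Sect. 3).

Our main result is that a different form of the constraints removes this conflict on cross products. We multiply the logical form of a NAC by further observation variables, in the manner of Sherali and Adams [17], so that it becomes an equation whose two sides each belong to one scenario. Cifuentes, Dey and Xu [5] have used redundant product constraints to strengthen decomposable Lagrangian duals of block-structured integer programs. We prove the following, for the relaxation in which each scenario subproblem is convexified exactly.

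- Products over at most $\ell$ sources, imposed on a minimum generator, give loss factor $\exp(\Theta(\sqrt\mu/\ell))$ for $4\le\ell\le c\sqrt\mu$ (Theorems 1 and 3).
- By reserving long products for a few scenarios, $\mu^BN$ constraints give loss factor $\exp(O(\sqrt{(\log\mu)/B}))$ for every $B\ge5$ (Theorem 2).
- If each source has at most $K$ realizations, with $K$ fixed, and $B\le c\log_K\mu$, then no choice of product constraints, on any scenario pairs, improves the order of this exponent (Theorem 3).

Thus, for fixed $K$, a bounded loss factor costs $\mu^{\Theta(\log\mu)}$ product constraints per scenario. Since $\mu\le\log_2N$, this overhead is $N^{o(1)}$.

Several of our tools have precedents. Approximating the probability of a union by Chebyshev polynomials is due to Linial and Nisan [14]. The second moment identity in Lemma 2 adapts a computation for decision trees used by O'Donnell and Servedio [16]. Sparse sets meeting every subcube come from coding for defective memories [13], and routing through sparse subsets of a hypercube occurs in [9,15].

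## 2 The model and its relaxation

We follow the model of [2]. The sources of uncertainty are indexed by $[\mu]=\{1,\dots,\mu\}$, where $\mu\ge2$, and $\mathcal S$ is a set of $N$ scenarios. The nonempty set $\mathcal D(r,s)$ consists of the sources that differentiate distinct scenarios $r$ and $s$.

A *trajectory* consists of binary variables $\beta_{i,t}$ and decisions $\phi_{l,t}$ for $t\in[T]$. Here $\beta_{i,t}=1$ if source $i$ has been observed by stage $t$, so $0=\beta_{i,1}\le\dots\le\beta_{i,T}$. The decisions are bounded, and we scale them to lie in $[0,1]$. Each scenario has its own trajectory, marked by a superscript.

Let $\mathcal Y_t$ be the set of variables chosen at stage $t$: the $\phi_{l,t}$ and, if $t<T$, the $\beta_{i,t+1}$. For $F\subseteq[\mu]$ put
$$k_{F,t}=\sum_{i\in F}\beta_{i,t},\qquad U_{F,t}=\prod_{i\in F}(1-\beta_{i,t}).$$
The *big-M NAC* of a pair $\{r,s\}$ is the block of inequalities
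$$|y^r-y^s|\le k^\sigma_{\mathcal D(r,s),t},\qquad t\in[T],\ y\in\mathcal Y_t,\ \sigma\in\{r,s\}.\tag{1}$$

**Definition 1** For $F\supseteq\mathcal D(r,s)$, the *product NAC* $(\{r,s\},F)$ is the block of equations
$$U^r_{F,t}\,y^r=U^s_{F,t}\,y^s,\qquad t\in[T],\ y\in\mathcal Y_t\cup\{1\}.\tag{2}$$

Every non-anticipative policy satisfies (2). Indeed, if $U_{F,t}=1$ in either scenario, then the two have not been differentiated by stage $t$, so they agree on all $\beta_{i,t}$ and on $\mathcal Y_t$. The blocks (1) and (2) have the same number of rows up to a constant factor, and we count each as one NAC.

A *mixed solution* of a set of NACs assigns to each scenario $s$ a finitely supported distribution $P_s$ on trajectories, with expectation $E_s$. The NACs must hold when each function of the trajectory of $s$ is replaced by its expectation. For example, (2) becomes $E_r[U_{F,t}y]=E_s[U_{F,t}y]$.

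If the scenario subproblems have compact feasible sets and continuous costs, then the bound obtained by dualizing the NACs is the least cost of a mixed solution supported on those sets [7]. Dualizing (2) preserves the decomposition by scenario.

**Definition 2** The *loss factor* of a set of NACs is the infimum of the numbers $\kappa$ such that, for every horizon $T$, every mixed solution satisfies
$$|E_ry-E_sy|\le\kappa\,E_sk_{\mathcal D(r,s),t}\qquad\text{for all }r\ne s,\ t\in[T],\ y\in\mathcal Y_t.$$

So a set with loss factor $\kappa$ gives a Lagrangian bound at least as strong as that of all the constraints (1) with right-hand sides multiplied by $\kappa$. This is true whatever the scenario subproblems are.

For mixed solutions, the product NAC with $F=\mathcal D(r,s)$ implies (1). Writing $U=U_{F,t}$, we have
$$|E_ry-E_sy|=|E_r[(1-U)y]-E_s[(1-U)y]|\le E_r[1-U]=E_s[1-U],$$
and $1-U\le k_{F,t}$. Lower bounds for product NACs therefore also apply to mixtures of the two kinds.

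Let $\mathcal G$ be a set of pairs, viewed as the edges of a graph on $\mathcal S$. A *dsc-path* for $\{r,s\}$ is an $r$–$s$ path whose edges $e$ all have $\mathcal D(e)\subseteq\mathcal D(r,s)$. The set $\mathcal G$ is a *generator* if it contains a dsc-path for every pair.

Except in Proposition 1, we take $\mathcal S=\Theta_1\times\dots\times\Theta_\mu$ with all $|\Theta_i|\ge2$, and $\mathcal D(r,s)=\{i:r_i\ne s_i\}$. The *cell* $[v,F]$ is the set of scenarios that agree with $v$ outside $F$, and its dimension is $|F|$. A cell $[v,\{j\}]$ is a *line* in direction $j$. By [2, Theorem 2 and Corollary 1], the minimum generators are the sets formed by choosing a spanning tree on each line. Each has fewer than $\mu N$ edges.

The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

## 3 Big-M constraints lose strength along paths

*Example* A system works if all of its $\mu$ components work. Take $\mathcal S=\{0,1\}^\mu$ with equal probabilities, and $T=\mu+1$. The final decision must report whether the system works, and we minimize the expected number of components tested.

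With the NACs of all pairs, the Lagrangian bound is at least $1$, because every scenario has a partner requiring the opposite report. Now use only the minimum generator, and let $|s|$ be the number of ones in $s$. The values
$$E_s\beta_{i,t}=2^{1-\mu}\min\{2^{|s|},2^{t-2}\},\qquad t\ge2,$$
satisfy its NACs and cost at most $2\mu(3/4)^\mu$. The bound thus tends to zero as $\mu$ grows.

In the example, fractional observations can double across each edge. This mechanism accounts for the loss factor of every generator, up to a factor $\mu$. Give a path the weight $\prod_e(1+|\mathcal D(e)|)$. Let $w(\mathcal G)$ be the maximum, over all pairs, of the least weight of a dsc-path for that pair in $\mathcal G$. The next result is proved in the appendix.

**Proposition 1** *For any scenario set, the big-M NACs of a generator $\mathcal G$ have loss factor $\kappa$ with*
$$(w(\mathcal G)-1)/\mu\le\kappa\le w(\mathcal G)-1.$$

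**Corollary 1** *On a cross product, the big-M NACs of any minimum generator have $\kappa\ge(2^\mu-1)/\mu$. If all $|\Theta_i|\le K$ with $K$ fixed, then any generator whose big-M NACs have $\kappa\le\sqrt\mu$ contains $N^{2-o(1)}$ pairs, as $\mu\to\infty$.*

*Proof* In a minimum generator, a path between scenarios that differ in every source has at least $\mu$ edges. This gives the first claim.

For the second, $w(\mathcal G)\le\mu^{3/2}+1$. At least a quarter of all ordered pairs differ in $\mu/3$ or more sources. A lightest dsc-path for such a pair has $O(\log\mu)$ edges, so one edge has $|\mathcal D(e)|=\Omega(\mu/\log\mu)$. By the bound on the weight, the differentiator sets of the other edges have total size $O(\sqrt\mu\log\mu)$. The two scenarios are therefore within this Hamming distance of the ends of $e$. Hence each edge serves only $N^{o(1)}$ such pairs. □

## 4 Product constraints on a minimum generator

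Fix a minimum generator. We say that a line in direction $j$ has *order* $\ell$ if the product NAC $(e,F)$ is imposed for every generator edge $e$ on the line and every $F\ni j$ with $|F|\le\ell$. This takes at most $\mu^{\ell-1}$ NACs per edge. A cell has order $\ell$ if all its lines do.

In this section and the next, fix a mixed solution, a stage $t$ and a variable $y\in\mathcal Y_t$, and drop the subscript $t$. A *test function* of degree at most $n$ has the form $g_0+yg_1$, where $g_0$ and $g_1$ are polynomials of degree at most $n$ in $\beta_1,\dots,\beta_\mu$. Such polynomials are spanned by the $U_F$ with $|F|\le n$. Consequently, if $v$ and $v'$ lie on a line of order $\ell$ in direction $j$, then
$$E_v[(1-\beta_j)g]=E_{v'}[(1-\beta_j)g]\tag{3}$$
for all test functions $g$ of degree at most $\ell-1$.

For $A>0$, let $\psi_A(k)=k/(k+A)$.

**Lemma 1** *Let $m,n$ be positive integers, let $A\ge m/n^2$, and put $\delta=m/(n^2A)$. There is a polynomial $p$ of degree at most $2n-1$ with*
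$$\psi_A(k)\le p(k)\le\min\{1,(1+\delta)\psi_A(k)\},\qquad 0\le k\le m.$$

*Proof* The Chebyshev polynomial $\mathsf T_n$ satisfies $\mathsf T_n(1+x)\ge1+n^2x$ for $x\ge0$, and $0\le1-\mathsf T_n(1-x)\le\min\{2,n^2x\}$ for $0\le x\le2$. Hence
$$u(k)=\frac{1-\mathsf T_n(1-2k/m)}{\mathsf T_n(1+2A/m)-1}$$
satisfies $0\le u(k)\le\min\{\delta,k/A\}$ on $[0,m]$. As $u(-A)=-1$, the function $p(k)=(k+Au(k)^2)/(k+A)$ is a polynomial. It has the stated properties because $Au^2\le\min\{A,\delta k\}$. □

With $q=1-p$, the lemma gives, on $[0,m]$,
$$q(0)=1,\qquad q\ge0,\qquad kq(k)\le Ap(k),\qquad p(k)\ge\frac1{1+A}\ \text{ if }k\ge1.\tag{4}$$

The next lemma transports an expectation across a whole cell.

**Lemma 2** *There is an absolute constant $C_1$ with the following property. Let $F=\mathcal D(v,v')$, suppose that $[v,F]$ has order $4n$, and put $\alpha=|F|/n^2$ and $h=E_v[1-U_F]$. Then every test function $g$ of degree at most $2n-1$ with values in $[0,1]$ satisfies*
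$$E_{v'}g\ge E_v[gU_F]-(e^{C_1\sqrt\alpha}-1)h.\tag{5}$$

*Proof* To *switch* a coordinate means to give it its value in $v'$.

*Step 1.* We first prove
$$E_{v'}g\ge E_v[gU_F]-(e^{4\alpha}-1)h,\tag{6}$$
which gives (5) when $\alpha\le1$.

Suppose we have reached a scenario $z$ that differs from $v'$ on a nonempty set $R\subseteq F$. Put $h_R=E_z[1-U_R]$ and $A=|R|/n^2$. Take $p$ and $q$ from Lemma 1 with $m=|R|$, evaluated at $k_R$. If $u'$ arises from a scenario $u$ of the cell by switching $j$, then (3) gives
$$E_{u'}[fq]\ge E_{u'}[(1-\beta_j)fq]\ge E_u[fq]-E_u[\beta_jq],\qquad f\in\{g,1\}.\tag{7}$$

Starting at $z$, switch $a=\lceil|R|/2\rceil$ coordinates of $R$, keeping $R$ and $q$ fixed. At least $a$ coordinates are available each time. By (4), $\sum_{j\in R}E_u[\beta_jq]\le AE_up$, so we can choose $j$ with error $E_u[\beta_jq]\le(A/a)E_up$.

By (7) with $f=1$, the quantity $E_up$ never exceeds $h_R$ plus the accumulated error. That sum grows by a factor of at most $1+A/a$ per switch, so it ends at most $e^Ah_R$. Let $z'$ be the scenario reached. Since $U_R\le q\le U_R+Ap$, we obtain
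$$E_{z'}[fU_R]\ge E_z[fU_R]-(e^A-1+Ae^A)h_R\ge E_z[fU_R]-(e^{2A}-1)h_R.$$
For $f=1$ this says that $E_{z'}[1-U_R]\le e^{2A}h_R$.

Now replace $R$ by its unswitched part, which can only increase $U_R$, and repeat. The successive values of $A$ sum to at most $2\alpha$. The errors telescope, proving (6).

*Step 2.* Let $\alpha>1$. Form a random scenario $z$ from $v$ by switching each $j\in F$ independently with probability $x$. Let $\omega_j$ be the indicator of that switch. Write $E^x$ for expectation over both $z$ and $P_z$. For $0<x<1$ put $\chi_j=(\omega_j-x)/(x(1-x))$.

Let $f\ge0$ be a test function of degree at most $4n-2$. The polynomial $Q(x)=E^xf$ has
$$Q'=\sum_jE^x[\chi_jf],\qquad Q''=\sum_{i\ne j}E^x[\chi_i\chi_jf].$$
By (3), neither $E_z[(1-\beta_j)f]$ nor $E_z[(1-\beta_j)\beta_if]$ depends on $\omega_j$. We may therefore replace each $\chi_j$ in these sums by $\beta_j\chi_j$. Using $x(1-x)\chi_j^2=1+(1-2x)\chi_j$, we find
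$$\big(x(1-x)Q'\big)'+E^x[k_Ff]=x(1-x)\,E^x\Big[f\Big(\sum_{j\in F}\beta_j\chi_j\Big)^2\Big]\ge0.\tag{8}$$

Take $p,q$ from Lemma 1 with $m=|F|$ and $A=\alpha$, evaluated at $k_F$. Define
$$Z(x)=E^xp,\qquad I(x)=\int_0^xZ(u)\,du,\qquad Y(x)=h+\int_0^x\frac{\alpha I(u)}{u(1-u)}\,du.$$
For $f=q$ and $f=gq$, (4) gives $E^x[k_Ff]\le\alpha Z(x)$. Integrating (8) twice yields $Q(x)\ge Q(0)-(Y(x)-h)$ in both cases. Since $Z(0)\le h$, it follows that
$$Z(x)\le Y(x),\qquad E^xg\ge E_v[gU_F]-Y(x).\tag{9}$$

To bound $Y$, put $V=Y+\sqrt\alpha\,I/\sqrt{x(1-x)}$. Then $V(0+)=h$, and $I'\le Y$ gives
$$V'\le\Big(\frac{\sqrt\alpha}{\sqrt{x(1-x)}}+\frac1{2(1-x)}\Big)V.$$
Hence
$$Y(x)\le V(x)\le h\,e^{\pi\sqrt\alpha}/\sqrt{1-x}.\tag{10}$$

*Step 3.* Stop at $x=1-1/(60\alpha)$ and finish by Step 1. Let $R$ be the set of unswitched coordinates of $z$, and let $\lambda=e^{4/n^2}$. Applying (6) from $z$ to $v'$, and then (4), gives
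$$E_{v'}g\ge E_zg-\lambda^{|R|}E_z[1-U_F]\ge E_zg-(1+\alpha)\lambda^{|R|}E_zp.$$
Put $x'=x/(x+(1-x)\lambda)\le x$. Since $\lambda-1\le60/n^2$ and $Y$ is nondecreasing,
$$E^x[\lambda^{|R|}p]=(x+(1-x)\lambda)^{|F|}Z(x')\le eY(x).$$
Averaging over $z$ and using (9) and (10), we obtain
$$E_{v'}g\ge E_v[gU_F]-(1+e(1+\alpha))\sqrt{60\alpha}\,e^{\pi\sqrt\alpha}h.$$
As $\alpha>1$, this implies (5) for a large enough $C_1$. □

**Theorem 1** *On any cross product, if every line has order $\ell\ge4$, then the loss factor is at most $\exp(C\sqrt\mu/\ell)$.*

*Proof* Apply Lemma 2 with $v=s$, $v'=r$, $n=\lfloor\ell/4\rfloor$ and $g\in\{y,1-y\}$. Use $E_s[gU_F]\ge E_sg-h$ and $h\le E_sk_F$. □

## 5 High orders are needed on few lines

To get a bounded loss factor from Theorem 1, every line must have order about $\sqrt\mu$. This is wasteful. By changing $m$ coordinates we can enter a set containing only about a $2^{-m}$ fraction of the scenarios, and there we can afford order about $m/\log\mu$. Changing a further $2m$ coordinates then costs a factor $\exp(O((\log\mu)/\sqrt m))$. As $m$ doubles, these exponents form a convergent series.

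**Theorem 2** *For any cross product, any minimum generator and any $B\ge5$, there is a set of at most $\mu^BN$ product NACs, all on pairs of that generator, with loss factor at most*
$$\exp\big(C\sqrt{(\log_2\mu)/B}\big).$$

We first show how to combine successive uses of Lemma 2. Fix $r\ne s$, and write $D=\mathcal D(r,s)$ and $d=|D|$. Let $\psi_0(k)$ be the indicator of $k\ge1$. For $R\subseteq D$ and $A,X\ge0$, say that a scenario $z$ *satisfies* $(R,A,X)$ if
$$E_z[f+(1-f)\psi_A(k_R)]\le E_sf+X\qquad\text{for }f\in\{0,y,1-y\}.$$
This implies both $E_z\psi_A(k_R)\le X$ and $|E_zy-E_sy|\le X$.

**Lemma 3** *Put $C_2=C_1+9$.*

1. *For every $A\ge0$, the scenario $s$ satisfies $(D,A,E_sk_D/(1+A))$.*
2. *If $z$ satisfies $(R,A,X)$, and $R'\subseteq R$ and $0\le A'\le A$, then $z$ satisfies $(R',A',X(1+A)/(1+A'))$.*
3. *Let $\alpha=m/n^2$, $\delta=\min\{1,\sqrt\alpha\}$ and $A=d/(n^2\delta)$, and let $z$ satisfy $(D,A,X)$. Let $F_1,\dots,F_w\subseteq D$ be disjoint sets of size $m$, with $w\ge d/(8m)$. Suppose each $[z,F_j]$ has order $4n$, and let $z_j\in[z,F_j]$. Then some $z_j$ satisfies $(D,A,e^{C_2\sqrt\alpha}X)$.*
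4. *Let $z$ satisfy $(R,0,X)$, and let $[z,F]$ have order $4n$, where $F\subseteq R$. Then every $z'\in[z,F]$ satisfies $(R,0,e^{C_2\sqrt{|R|}/n}X)$.*

*Proof* For integers $k\ge0$ we have $\psi_A(k)\le k/(1+A)$ and $(1+A')\psi_{A'}(k)\le(1+A)\psi_A(k)$. These give parts 1 and 2.

For part 3, take $p$ from Lemma 1 on $[0,d]$. Put $\psi=\psi_A(k_D)$ and $\eta=e^{C_1\sqrt\alpha}-1$. Apply Lemma 2 to $g=(1-f)(1-p(k_D))$, noting that (5) only weakens when $F$ is enlarged. This gives
$$E_{z_j}[f+(1-f)\psi]\le1-E_{z_j}g\le E_sf+(1+\delta)X+E_z[(1-\psi+\eta)(1-U_{F_j})].$$
The last term does not depend on $f$. The average of $1-U_{F_j}$ over $j$ is at most $\min\{1,k_D/w\}$. With $a=A/w$, we have
$$(1-\psi)k_D/w=a\psi,\qquad\min\{1,k_D/w\}\le(1+a)\psi.$$
So for some $j$ the last term is at most $(a+\eta(1+a))X$. Thus $X$ is multiplied by at most $(1+\delta)(1+a)(1+\eta)$. Since $a\le8\max\{\alpha,\sqrt\alpha\}$, this is at most $e^{C_2\sqrt\alpha}$.

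For part 4, assume $R\ne\emptyset$ and put $\alpha=|R|/n^2$. Take $p$ from Lemma 1 with $m=|R|$ and $A=\alpha$, and let $g=(1-f)(1-p(k_R))$. Then $gU_F\ge(1-f)U_R$ and $E_z[1-U_F]\le X$. By Lemma 2, $z'$ satisfies $(R,\alpha,e^{C_1\sqrt\alpha}X)$. Now apply part 2 and use $1+\alpha\le e^{2\sqrt\alpha}$. □

*Proof (of Theorem 2)* Put
$$n_0=\lfloor B/5\rfloor,\qquad m_0=\lceil10n_0\log_2\mu\rceil,\qquad n_i=2^in_0,\qquad m_i=2^im_0.$$

*The constraints.* Let $I$ be a prefix or suffix of $[\mu]$, and let $i\ge1$ with $m_i\le|I|$. We claim that some set $H(I,i)\subseteq\prod_{j\in I}\Theta_j$ of density at most $4\mu2^{-m_i}$ meets every $m_i$-dimensional cell of that product.

To see this, map each $\Theta_j$ onto $\{0,1\}$. Select each point of $\{0,1\}^I$ independently with probability $2\mu2^{-m_i}$, and take the preimage. The probability of missing some cell is at most $3^\mu e^{-2\mu}<1/2$. By Markov's inequality, the density bound fails with probability at most $1/2$. This proves the claim.

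Give every line order $4n_0$. In addition, give order $4n_i$ to each line whose direction is outside $I$ and whose scenarios have $z_I\in H(I,i)$. The number of NACs is at most
$$\mu^{4n_0}N+\sum_{i\ge1}2\mu\cdot4\mu2^{-m_i}N\cdot\mu^{4n_i}\le\mu^{4n_0}N+8N\sum_{i\ge1}\mu^{2-6n_i}\le\mu^BN.$$

*The route from $s$ to $r$.* If $d<8m_0$, then parts 1 and 4 of Lemma 3 give the result at once. Otherwise let $\tau\ge1$ be the largest index with $m_\tau\le d/4$. Split $[\mu]$ into a prefix $I_0$ and a suffix $I_1$, each containing at least $d/4$ elements of $D$, and read their subscripts modulo $2$. Put $\alpha_i=m_i/n_{i-1}^2$. The route has three parts.

First we construct $s=s_0,s_1,\dots,s_\tau$. For $i\ge1$, the scenario $s_i$ will differ from $s_{i-1}$ only in $D\cap I_i$, and its restriction to $I_i$ will lie in $H(I_i,i)$. The set $D\cap I_i$ contains at least $d/(8m_i)$ disjoint sets $F_j$ of size $m_i$, and each cell $[s_{i-1},F_j]$ contains a candidate for $s_i$. These cells have order $4n_{i-1}$. For $i=1$ this is the base order, and for $i>1$ it holds because their restriction to $I_{i-1}$ lies in $H(I_{i-1},i-1)$.

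Choose $s_i$ among the candidates by part 3. The parameters
$$A_i=d/\min\{n_{i-1}^2,\ n_{i-1}\sqrt{m_i}\}$$
used there decrease with $i$. Start with part 1 for $A_1$, pass between successive values by part 2, and finally pass to $A=0$. The factors $1+A_i$ cancel, so $s_\tau$ satisfies
$$\Big(D,\ 0,\ \exp\Big(C_2\sum_{i=1}^\tau\sqrt{\alpha_i}\Big)E_sk_D\Big).$$

Second, construct $r=r_0,r_1,\dots,r_\tau$ with the two sides exchanged. Take any set $G_i\subseteq D\cap I_{i+1}$ of size $m_i$, and choose $r_i\in[r_{i-1},G_i]$ whose restriction to $I_{i+1}$ lies in $H(I_{i+1},i)$. Go from $s_\tau$ to $r_\tau$ by changing first the coordinates in $I_{\tau+1}$ and then those in $I_\tau$. Both moves take place in cells of order $4n_\tau$. Apply part 4 to each with $R=D$, noting that $d/n_\tau^2\le2\alpha_\tau$.

Third, follow $r_\tau,r_{\tau-1},\dots,r_0$. The cell $[r_i,G_i]$ has order $4n_{i-1}$. Before leaving $r_i$, shrink $R$ to $G_1\cup\dots\cup G_i$ by part 2. Then apply part 4, noting that $|R|/n_{i-1}^2\le2\alpha_i$.

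Altogether, $|E_ry-E_sy|\le\exp(O(\sum_i\sqrt{\alpha_i}))\,E_sk_D$. Since $\alpha_i=2^{2-i}m_0/n_0^2$, the sum is $O(\sqrt{(\log_2\mu)/B})$. □

## 6 The trade-off is optimal for product constraints

We now construct mixed solutions that defeat all short products. For a signed measure $\sigma$ on the subsets $J$ of a set $D$, write $\sigma(U_F)=\sum_{J\cap F=\emptyset}\sigma(J)$. Let $\mathbf 1_\emptyset$ be the unit mass at the empty set. Inequalities between measures are pointwise.

Consider observing each source of a set $W$ independently with a small probability. The next lemma, proved in the appendix, imitates this by a perturbation dominated by one distribution that does not depend on $W$.

**Lemma 4** *There is an absolute constant $c_0>0$ such that the following holds for $|D|=d$ and integers $1\le\ell\le\sqrt d$. There is a distribution $\nu$ on subsets of $D$, with expected size at most $Cd/\ell^2$, such that for every $W\subseteq D$ and $0\le\varepsilon\le c_0/(\ell\sqrt d)$, some signed measure $\rho$ satisfies*
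$$|\rho-\mathbf 1_\emptyset|\le\nu/4,\qquad\rho(U_F)=(1-\varepsilon)^{|F\cap W|}\quad\text{whenever }|F|\le\ell.$$

**Proposition 2** *Consider a set of product NACs and a cell $[s,D]$ of dimension $d$. Suppose that each NAC $(e,F)$ with $e\subseteq[s,D]$ and $F\subseteq D$ has $|F|<\ell$, where $\ell$ is a positive integer. If $\sqrt d/\ell$ exceeds an absolute constant, then the loss factor is at least $\exp(c\sqrt d/\ell)$.*

*Proof* Put $\tau=\lfloor c_0\sqrt d/\ell\rfloor$, $T=\tau+2$ and $\zeta=2^{-\tau-1}$. At stage 2, every scenario observes exactly the sources outside $D$. Scenarios outside the cell observe nothing further. All decisions $\phi$ are zero, except for one final-stage decision in the cell.

The stage 1 equations then hold. At later stages, NACs with $F\not\subseteq D$ read $0=0$. A NAC with $F\subseteq D$ has both its scenarios in the cell or both outside it, and in the latter case it holds. It remains to treat the cell.

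For $v$ in the cell, let $W$ be the set of sources on which $v$ differs from $s$. For $0\le t\le\tau$, put $a_t=\zeta2^{t|W|/d}$. Let $\rho_t$ be given by Lemma 4 with $\varepsilon=1-2^{-t/d}\le t/d$. Define
$$\sigma_0=\zeta\mathbf 1_\emptyset,\qquad\sigma_{t+1}=\tfrac12\gamma_t+a_{t+1}\rho_{t+1},$$
where $\gamma_t$ is obtained from $\sigma_t$ by taking the union with an independent set drawn from $\nu$. The dependence on $v$ is suppressed.

*The measures define a process.* Suppose $\sigma_t\ge a_t\mathbf 1_\emptyset$, as is true for $t=0$. Then $\gamma_t\ge a_t\nu$. Since $a_{t+1}\le2a_t$, we get $a_{t+1}|\rho_{t+1}-\mathbf 1_\emptyset|\le\gamma_t/2$. Therefore, by induction,
$$a_{t+1}\mathbf 1_\emptyset\le\sigma_{t+1}\le\gamma_t+a_{t+1}\mathbf 1_\emptyset.\tag{11}$$

Let $J_t$ be the set of sources in $D$ observed by stage $t+2$, so $J_0=\emptyset$. In round $t$, using extra randomness, select an event on which the subprobability law of $J_t$ is $\sigma_t$. If $t<\tau$, then on this event observe an additional independent set drawn from $\nu$. If $t=\tau$, let the final decision $\phi$ be the indicator of the event.

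These selections are possible by (11). The event selected in round $t$ supplies the measure $\gamma_t$ for the next round. The outcomes never yet selected supply the mass at $\emptyset$, because $\sum_ta_t<1$.

*The NACs hold.* Call a family of measures indexed by $v$ *consistent* if its value at $U_F$ does not depend on the coordinates of $v$ in $F$, whenever $|F|\le\ell$. We have
$$a_t\rho_t(U_F)=\zeta2^{t|W\setminus F|/d},\qquad\gamma_t(U_F)=\sigma_t(U_F)\,\nu(U_F).$$
By induction, $\sigma_t$ and $\gamma_t$ are consistent. So is the law $\lambda_t$ of $J_t$, because $\lambda_{t+1}=\lambda_t-\sigma_t+\gamma_t$. This proves (2) in expectation for $y=1$, and for the final decision.

For $i\in D$ and $t<\tau$,
$$P_v(J_t\cap F=\emptyset,\ i\notin J_{t+1})=\lambda_t(U_{F\cup\{i\}})-\sigma_t(U_{F\cup\{i\}})\big(1-\nu(U_{\{i\}})\big).$$
As $|F\cup\{i\}|\le\ell$, the equations for the observation variables in $D$ hold too. Those for sources outside $D$ reduce to the case $y=1$.

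*An omitted NAC is violated.* At $v=s$, the total masses satisfy $|\sigma_{t+1}|=|\sigma_t|/2+\zeta$, so all are at most $2\zeta$. Hence $E_s\phi\le2\zeta$ and $E_sk_{D,T}\le2\zeta\tau Cd/\ell^2$. If $r$ differs from $s$ on exactly $D$, then $E_r\phi\ge\zeta2^\tau$. Thus
$$\kappa\ge\frac{2^\tau-2}{2C\tau d/\ell^2},$$
which is at least $\exp(c\sqrt d/\ell)$ when $\sqrt d/\ell$ is large enough. □

**Theorem 3** *There is an absolute constant $c>0$ such that the following hold for any set of product NACs, on arbitrary pairs of a cross product.*

1. *If every NAC has $|F|\le\ell$, where $1\le\ell\le c\sqrt\mu$, then $\kappa\ge\exp(c\sqrt\mu/\ell)$.*
2. *If all $|\Theta_i|\le K$ and there are at most $\mu^BN$ NACs, where $1\le B\le c\log_K\mu$, then*
$$\kappa\ge\exp\big(c\sqrt{(\log_K\mu)/B}\big).$$

*Proof* Part 1 is Proposition 2 for the whole scenario set, with $\lfloor\ell\rfloor+1$ in place of $\ell$.

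For part 2, put $d=\lfloor B\log_K\mu\rfloor$ and $\ell=\lceil4B\rceil+1$. If $c$ is small, the hypothesis forces $\mu$ to be large, and then $d\le(\log_2\mu)^2\le\sqrt\mu$. Choose a scenario $s$ and a $d$-element set $D$ uniformly and independently.

Consider a NAC $(e,F)$ with $|F|\ge\ell$. The probability that $F\subseteq D$ and $e\subseteq[s,D]$ is at most
$$(d/\mu)^\ell K^d/N\le\mu^{B-\ell/2}/N.$$
The expected number of such NACs is thus at most $\mu^{2B-\ell/2}<1$, so some cell has none. Proposition 2 applies to that cell, since $\sqrt d/\ell\ge\frac19\sqrt{(\log_K\mu)/B}$. □

*Remark 1* These lower bounds need only short horizons. The construction uses $O(\sqrt\mu/\ell)$ stages for part 1, and $O(\sqrt{(\log_K\mu)/B})$ stages for part 2.

## 7 Conclusions

On a cross product, the pairs of a minimum generator are enough to support a Lagrangian relaxation that implies all pairwise NACs, with big-M coefficients enlarged by a factor $1+o(1)$. This takes $N^{1+o(1)}$ constraints in product form. When the number of realizations per source is bounded, Theorems 2 and 3 determine the trade-off up to constants in the exponent. They show that $\mu^{\Theta(\log\mu)}$ product constraints per scenario are necessary and sufficient for a bounded loss factor.

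The upper bounds rely on exact convexification of each scenario subproblem, product terms included. We do not claim them for a termwise linearization, and we have neither optimized the constants nor run computations. The lower bounds concern product and big-M NACs, and leave open the corresponding question for arbitrary extended formulations.

## Appendix

*Proof (of Proposition 1)* Write $\beta^v_{i,t}$, $k^v_{F,t}$ and $y^v$ for expectations.

For the upper bound, let $s=v_0,\dots,v_h=r$ be a dsc-path with edges $e_1,\dots,e_h$. Fix $t$, and put
$$b=k^s_{\mathcal D(r,s),t},\qquad A_m=\sum_{j=1}^mk^{v_{j-1}}_{\mathcal D(e_j),t}.$$
By (1) and monotonicity in $t$, we have $\beta^{v_m}_{i,t}\le\beta^s_{i,t}+A_m$. Therefore
$$A_m\le(1+|\mathcal D(e_m)|)A_{m-1}+b.$$
By induction, $A_h\le(\prod_m(1+|\mathcal D(e_m)|)-1)b$. Since $|y^r-y^s|\le A_h$, the upper bound follows.

For the lower bound, let $\{r,s\}$ attain $w(\mathcal G)$, and put $D=\mathcal D(r,s)$. Let $w_v$ be the least weight of an $s$–$v$ path whose edges have $\mathcal D(e)\subseteq D$, with $w_s=1$ and $w_v=\infty$ if there is none. Choose $T$ with $2^{T-2}\ge w_r$, and put
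$$\zeta=2^{2-T},\qquad x_t(v)=\zeta\min\{w_v,2^{t-2}\}.$$
For $t\ge2$, set $\beta^v_{i,t}=x_t(v)$ if $i\in D$, and $\beta^v_{i,t}=1$ otherwise. Set one final decision to $x_T(v)$ and all other decisions to zero. Rounding at a common uniform threshold realizes these values as expectations over trajectories.

The stage 1 inequalities hold, as do those of edges with $\mathcal D(e)\not\subseteq D$. Consider any other edge $e=\{v,v'\}$, with $w_v\le w_{v'}$, and let $t\ge2$. If $w_v\le2^{t-2}$, then the left-hand side of (1) is at most
$$\zeta(w_{v'}-w_v)\le|\mathcal D(e)|\,x_t(v).$$
Otherwise it is at most $\zeta2^{t-2}=x_t(v)$. So (1) holds on $\mathcal G$. The final decisions at $r$ and $s$ differ by $\zeta(w(\mathcal G)-1)$, whereas $k^s_{D,T}\le\mu\zeta$. □

*Proof (of Lemma 4)* For $\xi\in\mathbb C^2$, define
$$b(\xi)=\frac{1-\cos\xi_1\cos\xi_2}2,\qquad a_\pm(\xi)=b(\xi)\pm\frac{\mathrm i\sin\xi_1}{2\sqrt d}.$$
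Let $M_\xi$ be the complex product measure that includes each element of $W$ with weight $a_+$ and excludes it with weight $1-a_+$. For elements of $D\setminus W$, use $a_-$ instead. Then $M_0=\mathbf 1_\emptyset$. For $|F|\le\ell$, the function
$$M_\xi(U_F)=(1-a_+)^{|F\cap W|}(1-a_-)^{|F\setminus W|}$$
is a trigonometric polynomial with frequencies in $[-\ell,\ell]^2$.

For real $\xi$, the numbers $a_+$ and $a_-$ are conjugate, and $\sin^2\xi_1\le4b(1-b)$. Hence
$$|a_\pm|\le b+\frac{1-b}{2d},\qquad|1-a_\pm|\le1-b+\frac b{2d}.$$
It follows that $|M_\xi|\le\sqrt e\,\nu_\xi$, where $\nu_\xi$ includes each element independently with probability $|a_+|/(|a_+|+|1-a_+|)$. This probability does not depend on $W$, and it is at most $|\xi|^2/4+1/(2d)$.

Let $\nu$ be the mixture of the $\nu_{u/\ell}$, where $u\in\mathbb R^2$ has density proportional to $(1+|u|)^{-5}$. This density has a finite second moment. As $\ell\le\sqrt d$, the expected size of a set drawn from $\nu$ is $O(d/\ell^2)$.

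Now define $z\in\mathbb C^2$ by
$$z_1=-\mathrm i\operatorname{arsinh}(\varepsilon\sqrt d),\qquad z_2=\arccos\frac{1-\varepsilon}{\sqrt{1+\varepsilon^2d}}.$$
Then $a_+(z)=\varepsilon$ and $a_-(z)=0$, so $M_z(U_F)=(1-\varepsilon)^{|F\cap W|}$. Moreover,
$$|z|^2=O(\varepsilon+\varepsilon^2d)=O(c_0/\ell^2).$$

Fix a function $\Phi$ on $\mathbb R^2$ whose Fourier transform is smooth, compactly supported and equal to $1$ on $[-1,1]^2$. By the Paley–Wiener theorem, $\Phi$ is entire, and it and its derivatives decay faster than any power in each horizontal strip. Thus, for complex $x$ with $|x|\le1$ and real $u$,
$$|\Phi(x-u)-\Phi(-u)|\le C|x|(1+|u|)^{-5}.$$
Convolution with $\Phi$ reproduces every exponential with frequency in $[-1,1]^2$. By analytic continuation, it does so at complex points as well. Set
$$\rho=\mathbf 1_\emptyset+\operatorname{Re}\int_{\mathbb R^2}\big(\Phi(\ell z-u)-\Phi(-u)\big)M_{u/\ell}\,du.$$
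For $|F|\le\ell$ we obtain
$$\rho(U_F)=1+M_z(U_F)-M_0(U_F)=(1-\varepsilon)^{|F\cap W|}.$$
Finally, $|\rho-\mathbf 1_\emptyset|\le O(\ell|z|)\,\nu=O(\sqrt{c_0})\,\nu$, which is at most $\nu/4$ when $c_0$ is small enough. □
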